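# Unlabelled Curves Improve the Minimax Rate for the Conditional Hazard Function with Latent Gaussian Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of the conditional hazard function, at a fixed time and at a new random curve, when $M$ curves are observed and only $n$ of them come with an uncensored lifetime. The curves are an unknown Lipschitz image, in a Hilbert space, of a Gaussian element with eigenvalues $j^{-a}$, $a>1$. The hazard is bounded and Hölder continuous, with exponent $\gamma\le1$ in the curve. The data are independent, or quasi-associated with exponentially decaying covariances. We prove that the minimax mean absolute error is of exact order
$$(\log M)^{-a\gamma/2}+(\log n)^{-(a+1)\gamma/2}.$$
The lower bound persists when the unknown map is almost an isometry. Each covariate law in that subclass has minimax rate $(\log n)^{-(a+1)\gamma/2}$, yet no estimator based on the $n$ complete pairs alone does uniformly better than $(\log n)^{-a\gamma/2}$. Curves without lifetimes therefore improve the rate, exactly when $\log M/\log n\to\infty$, although no assumption links the hazard to the covariate law.

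**Keywords:** conditional hazard function; functional data; minimax rate; semi-supervised estimation; quasi-association

**MSC:** 62G05; 62G20; 62N02; 62R10

## 1. Introduction

Nonparametric methods for functional covariates are mostly built on local averaging. Ferraty and Vieu [1] developed the kernel method in this setting, and Ferraty, Rabhi and Vieu [2] applied it to the conditional hazard function. Belguerna et al. [3] studied the consistency and asymptotic normality of this estimator under the quasi-association of Bulinski and Suquet [4].

In these works the covariate law affects the rate through its small ball probabilities. The curves simulated in [3] have more structure, since they are a nonlinear function of a latent process. This suggests two questions. How well can the hazard be estimated when the curves are an unknown function of an infinite-dimensional latent variable? Does it help to record further curves without waiting for their lifetimes?

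Regarding optimal rates, Mas [5] proved lower bounds at a fixed curve, and Meister [6] obtained logarithmic minimax rates under metric entropy conditions. Adcock, Griebel and Maier [7] studied Hermite approximation of Lipschitz operators under Gaussian measures. Adcock, Maier and Parhi [8] and Liu [9] studied minimax rates under product measures. Bizeul and Klartag [10] considered log-concave designs in high dimension, and found regimes in which least squares is optimal without knowledge of the design.

Regarding unlabelled data, Lafferty and Wasserman [11] observed that on a finite-dimensional manifold the optimal rate is attained without them. Gains are known when the smoothness of the target is defined through the design, as in Singh, Nowak and Zhu [12] and Niyogi [13]; see also Göpfert et al. [14]. They are also known for specially constructed classes of sets, from Dudley et al. [15] and Darnstädt, Simon and Szörényi [16]. We know of no earlier gain in rate for an ordinary Hölder ball that is the same for every design.

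We answer both questions for Lipschitz images of a Gaussian element with eigenvalues $j^{-a}$, bounded Hölder hazards, and exponentially decaying dependence. The minimax error at a new random curve is of order
$$r_{n,M}=(\log M)^{-a\gamma/2}+(\log n)^{-(a+1)\gamma/2}.\tag{1}$$
The second term is the rate for a known Gaussian design. It belongs to the line of work [7–10], and we do not claim it as new. Our contribution is the first term, which is the exact price of not knowing the design, and the proof that unlabelled curves suffice to reduce it. For comparison, the small ball bound for a kernel estimator with the Gaussian covariate is of order $(\log n)^{-(a-1)\gamma/2}$.

Several tools are borrowed. Lemma 1 is a weighted Hermite estimate of the kind used in [7,9]. The estimator combines random projection [17], minimum distance selection [18], and learning from a cover adapted to the design [19,20]. The lower bounds use a slow logarithmic rotation, as in John [21], and a padded random partition, as in Lee and Naor [22].

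Section 2 describes the model and the estimator. Section 3 gives the assumptions and the main results, Section 4 their applications, and Section 5 some open questions. The lemmas are proved in Appendices A and B.

## 2. The Model

Let $\mathcal H$ be an infinite-dimensional Hilbert space with orthonormal basis $(e_j)_{j\ge1}$. Let $Z_i=(S_i,T_i)$, $i\ge1$, be a strictly stationary sequence in $\mathcal H\times(0,\infty)$. We observe
$$S_1,\dots,S_M\quad\text{and}\quad T_1,\dots,T_n,\qquad n\le M.$$
The law $\mu$ of $S_1$ is called the design. Write $G^s$ and $g^s$ for the conditional distribution function and density of $T_1$ given $S_1=s$, and $\lambda^s=g^s/(1-G^s)$ for the conditional hazard. We fix $t>0$. The risk of an estimator is
$$\mathbb E\big|\widehat\lambda^{S_0}(t)-\lambda^{S_0}(t)\big|,$$
where $S_0\sim\mu$ is independent of the data.

Fix constants $a>1$, $A\ge2$, $L\ge2$ and $\gamma,\gamma'\in(0,1]$. Let $\zeta_j$ be independent standard normal variables, and put
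$$W=(j^{-a/2}\zeta_j)_{j\ge1}\in\ell^2 .$$

**Definition 1.** *The class $\mathcal D$ consists of the laws of $F(W)$, where $F:\ell^2\to\mathcal H$ satisfies $\mathrm{Lip}(F)\le A$ and $\|F(0)\|\le A$. For $0<\eta\le1/2$, the subclass $\mathcal D_\eta$ is defined by the further conditions*
$$(1-\eta)\|w-w'\|\le\|F(w)-F(w')\|\le(1+\eta)\|w-w'\|,\qquad w,w'\in\ell^2,\tag{2}$$
$$\sum_{j>J}\mathbb E\langle F(W),e_j\rangle^2\le\frac{2^aa}{a-1}\,J^{1-a},\qquad J\ge1.\tag{3}$$

**Definition 2.** *Let $\chi_{i,j}$ be the sum of the absolute covariances between the coordinates of $Z_i$ and those of $Z_j$. The sequence is quasi-associated if*
$$|\mathrm{Cov}(\varphi_1(Z_i,i\in I),\varphi_2(Z_j,j\in J))|\le \mathrm{Lip}(\varphi_1)\,\mathrm{Lip}(\varphi_2)\sum_{i\in I}\sum_{j\in J}\chi_{i,j}\tag{4}$$
*for all finite disjoint $I,J$ and all bounded functions of finitely many coordinates that are Lipschitz for the $\ell^1$ norm.*

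By projection and dominated convergence, (4) also holds for bounded functions that are Lipschitz for the norm $\sum_i(\|s_i\|+|t_i|)$. We use it in this form.

We now construct the estimator, for $n$ large. Put
$$\varepsilon=(\log M)^{-a/2},\quad \delta=(\log n)^{-(a+1)/2},\quad \beta=1+\frac2{a-1},\quad\kappa=\frac1{12\beta},$$
$$m=\lfloor n^\kappa\rfloor,\quad m'=\lfloor M^\kappa\rfloor,\quad D=\lceil\delta^{-\beta}\log n\rceil,\quad\theta=\delta^{\gamma/\gamma'},\quad B=L+L^2(t+1).$$
Let $\mathcal F$ be the set of functions $\varphi:\mathbb R^D\to[0,B]$ with $|\varphi(x)-\varphi(x')|\le2B\|x-x'\|^\gamma$. For laws $P,Q$ on $\mathbb R^D$, write $P\varphi=\int\varphi\,dP$ and
$$d(P,Q)=\sup_{\varphi\in\mathcal F}|P\varphi-Q\varphi|,\qquad 
\mathsf e(P)=\inf_{\mathcal G\subset\mathcal F,\ |\mathcal G|\le e^{\sqrt m}}\ \sup_{\varphi\in\mathcal F}\ \min_{\psi\in\mathcal G}P|\varphi-\psi| .$$

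For a finitely supported sequence $k$ of nonnegative integers, let $h_k(W)=\prod_jh_{k_j}(\zeta_j)$ be the corresponding product of orthonormal Hermite polynomials. With $b(x)=\min(x^a,x^{(a-1)/2})$, set
$$\mathcal K_N=\Big\{k:\ \sum_jk_j\,b(j/N)\le N\Big\}.$$
Let $\mathcal K$ be the set $\mathcal K_N$ for the largest integer $N$ such that $|\mathcal K_N|\le M^{\kappa/4}$.

**Step 1: projection.** With independent standard normal variables $\xi_{lj}$, define
$$\Pi s=D^{-1/2}\Big(\sum_j\xi_{lj}\langle s,e_j\rangle\Big)_{l\le D}.$$
For each $s$ the series converge almost surely, and $\Pi s\sim\mathcal N(0,\|s\|^2I/D)$. We put $\Pi s=0$ if they diverge.

Let $q=\lfloor\sqrt n\rfloor$ and $q'=\lfloor\sqrt M\rfloor$. We use only the indices in
$$I=\{jq:1\le j\le m\},\qquad I'=\{mq+jq':1\le j\le m'\}.$$
For these indices, let $X_i$ be $\Pi S_i$ plus an independent $\mathcal N(0,\delta^2I/D)$ vector. Let $H$ be the distribution function with density $H'(x)=(1-|x|)_+$, and let $V_i$ be independent and uniform on $[0,1]$. For $i\in I$, put
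$$Y_i^{(1)}=\theta^{-1}\mathbf 1\{V_i\le H'((t-T_i)/\theta)\},\qquad Y_i^{(2)}=\mathbf 1\{V_i\le1-H((t-T_i)/\theta)\}.$$

**Step 2: estimation of the design.** Take an $\varepsilon$-net $\mathcal C$ of the ball of radius $1/\varepsilon$ in $(\mathbb R^D)^{\mathcal K}$, with $0\in\mathcal C$ and $|\mathcal C|\le(3/\varepsilon^2)^{D|\mathcal K|}$. Let $\mathcal P$ be the set of laws of $\sum_{k\in\mathcal K}c_kh_k(W)$, for $(c_k)\in\mathcal C$.

For each pair $P,Q\in\mathcal P$, fix $\varphi\in\mathcal F$ with $|P\varphi-Q\varphi|\ge d(P,Q)/2$. Call the set of these functions $\mathcal F_0$. Let $\widehat P\in\mathcal P$ minimize
$$\max_{\varphi\in\mathcal F_0}\Big|P\varphi-\frac1{m'}\sum_{i\in I'}\varphi(X_i)\Big|.$$
This step uses no lifetime.

**Step 3: selection.** For each $P\in\mathcal P$, fix a set $\mathcal G_P$ that attains $\mathsf e(P)$ to within $\delta$. For $l=1,2$, let $\widehat f_l\in\mathcal G_{\widehat P}$ minimize
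$$\Gamma_l(\psi)=\max_{\psi',\psi''\in\mathcal G_{\widehat P}}\Big|\frac1m\sum_{i\in I}\big(Y_i^{(l)}-\psi(X_i)\big)\,\mathrm{sgn}(\psi'-\psi'')(X_i)\Big|.$$
The estimator is
$$\widehat\lambda^s(t)=\frac{\widehat f_1(\Pi s)}{\max\{\widehat f_2(\Pi s),\,e^{-L(t+1)}\}}.\tag{5}$$
It is randomized. Averaging over the auxiliary variables gives a nonrandomized estimator whose risk is no larger.

## 3. Main Results

### 3.1. Assumptions

We denote by $c,C,n_0$ positive constants that depend only on $a,A,L,\gamma,\gamma',t$ and, in the lower bounds, on $\eta$.

**(H1)** The design $\mu$ belongs to $\mathcal D$.

**(H2)** For all $s,s'\in\mathcal H$ and $v,v'\in[0,t+1]$,
$$0\le\lambda^s(v)\le L,\qquad|\lambda^s(v)-\lambda^{s'}(v')|\le L\big(\|s-s'\|^\gamma+|v-v'|^{\gamma'}\big).$$

**(H3)** The sequence $(Z_i)$ is independent, or quasi-associated with $\chi_u:=\sum_{j\ge u}\chi_{1,1+j}\le Ae^{-u/A}$ for $u\ge1$.

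### 3.2. Comments on the Assumptions

For a suitable $A$, (H1) covers every Gaussian process whose covariance eigenvalues are $O(j^{-a})$. With $a=2$ and $\mathcal H=L^2[0,1]$, it covers Brownian motion and its pointwise Lipschitz transforms. By Gronwall's lemma, it also covers diffusions with a fixed starting point, additive noise and Lipschitz drift. The map $F$ need not be injective.

The designs in $\mathcal D_\eta$ are almost isometric copies of the law of $W$. By (2), their small ball probabilities are those of $W$, up to a factor $1\pm\eta$ in the radius. By (3), the curves have the same order of mean square smoothness as $W$, in a known basis.

(H2) does not involve $\mu$. (H3) is the dependence condition used in [3]. No condition on joint small ball probabilities is needed.

### 3.3. Main Results

#### 3.3.1. The Upper Bound

**Theorem 1.** *Under (H1)–(H3), for all $M\ge n\ge n_0$, the estimator (5) satisfies*
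$$\mathbb E\big|\widehat\lambda^{S_0}(t)-\lambda^{S_0}(t)\big|\le C\,r_{n,M}.$$

**Proof of Theorem 1.** Take $n$ so large that $\theta\le\min(t,1)$. The regression functions of $Y^{(1)}$ and $Y^{(2)}$ on $S$ are
$$f_1(s)=\int H'(x)g^s(t-\theta x)\,dx,\qquad f_2(s)=\int H'(x)\big(1-G^s(t-\theta x)\big)\,dx.$$
Since $1-G^s(v)=\exp(-\int_0^v\lambda^s)$, both take values in $[0,B]$ and are $\gamma$-Hölder with constant $B$. Moreover $f_2\ge e^{-L(t+1)}$, and $f_1(s)/f_2(s)$ is a weighted mean of $\lambda^s$ over $[t-\theta,t+\theta]$. This gives the decomposition
$$|\widehat\lambda^s(t)-\lambda^s(t)|\le C\sum_{l=1}^2|\widehat f_l(\Pi s)-f_l(s)|+L\delta^\gamma.\tag{6}$$

We bound its terms with five lemmas. In them, $S=F(W)$ is a generic curve and $X$ is its noisy projection from Step 1. We write $\mathbb E_\Pi$ for expectation given $\Pi$, and $\nu$ for the law of $X$ given $\Pi$.

**Lemma 1.** *(i) We have $|\mathcal K_N|\le e^{CN}$. If $F:\ell^2\to\mathcal H$ is Lipschitz and $F_k=\mathbb E[F(W)h_k(W)]$, then*
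$$\mathbb E\Big\|F(W)-\sum_{k\in\mathcal K_N}F_kh_k(W)\Big\|^2\le C\,\mathrm{Lip}(F)^2N^{-a}.$$
*(ii) For $n\ge n_0$, the functions $\ell^2\to[0,B]$ with $\gamma$-Hölder constant $4AB$ can be covered by at most $e^{\sqrt m}$ balls of radius $C\delta^\gamma$ in $L^1$ of the law of $W$.*

*(iii) For $0<\rho<1/2$ there is a finite set $\mathcal W_\rho\subset\ell^2$ with $\log|\mathcal W_\rho|\le C\rho^{-\beta}$ and $\mathbb E\,\mathrm{dist}(W,\mathcal W_\rho)\le\rho$.*

**Lemma 2.** *Under (H1) and (H3), the variables $X_i,Y_i^{(l)}$ can be coupled with those computed, with the same $\Pi$, from an independent sample having the same marginal law. The two collections coincide with probability at least $1-Cn^{-\kappa/2}$.*

**Lemma 3.** *Under (H1) and (H2), there are an event $\Omega_0$ and a variable $\Delta\ge0$, both determined by $\Pi$, with $\mathbb P(\Omega_0^c)\le C/n$ and $\mathbb E\Delta\le C\delta$, such that on $\Omega_0$:*

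*(i) for $l=1,2$ there is $\varphi_l\in\mathcal F$ with $\mathbb E_\Pi|\varphi_l(X)-f_l(S)|\le C\Delta^\gamma$;*

*(ii) $\mathsf e(\nu)\le C\Delta^\gamma$.*

**Lemma 4.** *Under (H1), for independent observations, $\mathbb E\,d(\widehat P,\nu)\le C(\varepsilon^\gamma+\delta^\gamma)$.*

**Lemma 5.** *For independent observations, conditionally on $\Pi$ and $(X_i)_{i\in I'}$, every $\varphi\in\mathcal F$ satisfies*
$$\mathbb E\,\nu|\widehat f_l-\varphi|\le3\min_{\psi\in\mathcal G_{\widehat P}}\nu|\psi-\varphi|+2\,\mathbb E_\Pi|\varphi(X)-f_l(S)|+C\theta^{-1}m^{-1/4}.$$

The loss is bounded. By Lemmas 2 and 3 we may therefore assume independence and work on $\Omega_0$, at a cost $O(n^{-\kappa/2})$.

If $\varphi,\psi\in\mathcal F$, then $|\varphi-\psi|/2\in\mathcal F$. Hence
$$\Big|\widehat P|\varphi-\psi|-\nu|\varphi-\psi|\Big|\le2d(\widehat P,\nu).$$
Using this twice, we obtain
$$\min_{\psi\in\mathcal G_{\widehat P}}\nu|\psi-\varphi_l|\le \mathsf e(\widehat P)+\delta+2d(\widehat P,\nu)\le \mathsf e(\nu)+\delta+4d(\widehat P,\nu).\tag{7}$$
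Since $\widehat f_l\in\mathcal F$ and $\mathbb E_\Pi\|X-\Pi S\|\le\delta$, we also have
$$\int|\widehat f_l(\Pi s)-f_l(s)|\,\mu(ds)\le2B\delta^\gamma+\nu|\widehat f_l-\varphi_l|+\mathbb E_\Pi|\varphi_l(X)-f_l(S)|.$$
By (7), Lemmas 3–5 and Jensen's inequality, the expectation of the left side is at most $C(\varepsilon^\gamma+\delta^\gamma+\theta^{-1}m^{-1/4})$. The last term is $o(\delta^\gamma)$, and (6) completes the proof. □

#### 3.3.2. The Lower Bounds

**Theorem 2.** *Let $0<\eta\le1/2$ and $M\ge n\ge n_0$, and let the observations be independent. Let $\widetilde\lambda$ be any estimator, possibly randomized.*

*(i) There are $\mu\in\mathcal D_\eta$ and $\lambda$ satisfying (H2) such that*
$$\mathbb P\Big(|\widetilde\lambda^{S_0}(t)-\lambda^{S_0}(t)|\ge c(\log M)^{-a\gamma/2}\Big)\ge c.$$
*This holds even if all $M$ lifetimes are observed.*

*(ii) For every $\mu\in\mathcal D_\eta$ there is $\lambda$ satisfying (H2) such that*
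$$\mathbb P\Big(|\widetilde\lambda^{S_0}(t)-\lambda^{S_0}(t)|\ge c(\log n)^{-(a+1)\gamma/2}\Big)\ge c.$$
*This holds even if $\widetilde\lambda$ depends on $\mu$.*

**Proof of Theorem 2.** Let $W_0,\dots,W_M$ be independent copies of $W$, and let $S_i=F(W_i)$ with $F$ satisfying (2). Suppose that $\Lambda:\ell^2\to[1/2,3/2]$ is $\gamma$-Hölder with constant 1. Then $\Lambda\circ F^{-1}$ is Hölder with constant 2. By McShane's extension and truncation, it extends to $\mathcal H$ with the same constant and the same bounds. Exponential lifetimes $T_i$ with rates $\Lambda(W_i)$ therefore give a model satisfying (H2).

For $w\in\ell^2$ we write $z=(w_1,\dots,w_N)$, and $z_i$ denotes this part of $W_i$. The coordinates of $z_i$ are independent, with standard deviations at least $\sigma=N^{-a/2}$.

*Part (i).* The idea is to place one latent coordinate along a direction that varies with $z$. The direction at the new curve will be independent of the directions in the sample, so the sign of that coordinate cannot be recovered.

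Take $N=\lceil\log(2M)\rceil$, $\ell=\sigma/8$ and $D'=\lceil N\log^2N\rceil$.

**Lemma 6.** *There are an absolute constant $C_1\ge1$ and a smooth centred stationary Gaussian field $\Psi:\mathbb R^N\to\mathbb R^{D'}$ with the following properties. The vector $\Psi(z)$ is nondegenerate and independent of $(\Psi(z'):\|z'-z\|_\infty>2\ell)$. The event*
$$\Omega_1=\{\Psi/\|\Psi\|\text{ is defined and }(C_1/\ell)\text{-Lipschitz on }\{\|z\|\le N\}\}$$
*has probability tending to 1 as $N\to\infty$.*

Let $\bar z$ be the projection of $z$ on the ball of radius $N$, and put
$$\Phi(z)=\|\Psi(\bar z)\|^{-1}\sum_{l\le D'}\Psi_l(\bar z)\,e_{2l-1}.$$
Set
$$\tau_1=\frac{\eta\ell}{2C_1},\qquad\tau_0=\tau_1e^{-\pi/\eta},\qquad p=\lceil\tau_0^{-2/a}\rceil>N.$$
Let $\omega(x)$ equal $0$ on $[0,\tau_0]$, $\frac\eta2\log(x/\tau_0)$ on $[\tau_0,\tau_1]$, and $\pi/2$ on $[\tau_1,\infty)$. Writing $u=w_p$, define
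$$F(w)=\sum_{j\ne p}w_je_{2j}+u\,\Theta(z,u),\qquad\Theta(z,u)=\sin\omega(|u|)\,e_{2p}+\cos\omega(|u|)\,\Phi(z).\tag{8}$$

**Lemma 7.** *For $N$ large and every realization of $\Psi$ in $\Omega_1$, the map (8) satisfies $F(0)=0$, (2) and (3).*

Take
$$\Lambda(w)=1+\tfrac12\tau_0^\gamma\max\{-1,\min(1,u/\tau_0)\}.$$
Its Hölder constant is at most 1, because $\min(2,x)\le2x^\gamma$. Draw $\Psi$ independently of the $W_i$ and $T_i$. With $u_0$ the $p$th coordinate of $W_0$, consider the event
$$E=\Big\{\max_{0\le i\le M}\|z_i\|\le N,\quad\min_{1\le i\le M}\|z_i-z_0\|_\infty>2\ell,\quad\tau_0/2\le|u_0|\le\tau_0\Big\}.$$

The first condition fails with probability at most $C(M+1)e^{-N^2/4}\to0$, since $\mathbb Ee^{\|W\|^2/4}<\infty$. The second fails with probability at most
$$M\Big(\frac{4\ell}{\sigma\sqrt{2\pi}}\Big)^N\le Me^{-N}\le\frac12.$$
The third is independent of the other two. Its probability is at least $c$, because the standard deviation of $u_0$ lies in $[2^{-a/2}\tau_0,\tau_0]$. Thus $\mathbb P(E)\ge c$ for large $M$.

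On $E$, the curve $S_0$ depends on $u_0$ and $\Psi(z_0)$ only through $u_0\Phi(z_0)$. Given the latent variables, $\Psi(z_0)$ is symmetric and independent of $\Psi(z_1),\dots,\Psi(z_M)$. Hence the change
$$(u_0,\Psi(z_0))\longmapsto(-u_0,-\Psi(z_0))$$
preserves the joint law, on $E$, of the latent variables, the values $\Psi(z_i)$ and the lifetimes. It leaves $S_0,\dots,S_M$ and $T_1,\dots,T_M$ unchanged, and it moves $\Lambda(W_0)$ by at least $\tau_0^\gamma/2$. It follows that
$$\mathbb P\Big(\Omega_1\cap\big\{|\widetilde\lambda^{S_0}(t)-\Lambda(W_0)|\ge\tau_0^\gamma/4\big\}\Big)\ge\tfrac12\mathbb P(E)-\mathbb P(\Omega_1^c)\ge c.$$
Some realization of $\Psi$ in $\Omega_1$ therefore has conditional error probability at least $c$. Its design lies in $\mathcal D_\eta$ by Lemma 7. Since $\tau_0\ge c(\log M)^{-a/2}$, this proves (i).

*Part (ii).* Fix $F$ satisfying (2). Now take $N=\lceil\log(2n)\rceil$, $\rho=\sigma\sqrt N/10$ and $r=\rho/N$.

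**Lemma 8.** *There is a random countable family of 1-Lipschitz functions $b_y:\mathbb R^N\to[0,r]$ such that the sets $\{b_y>0\}$ are disjoint and have diameter at most $2\rho$. For every $z$, the probability that $b_y(z)=r$ for some $y$ is at least $e^{-e}/4$.*

Draw this family and fair signs $\epsilon_y$, independently of each other and of the $W_i$. Put
$$\Lambda(w)=1+\tfrac12\sum_y\epsilon_y\,b_y(z)^\gamma.$$
At most two terms contribute to an increment of $\Lambda$, so its Hölder constant is at most 1.

A ball of radius $x$ in $\mathbb R^N$ has volume at most $(x\sqrt{2\pi e/N})^N$. Hence
$$\mathbb P\Big(\min_{1\le i\le n}\|z_i-z_0\|\le2\rho\Big)\le n(\sqrt e/5)^N\le ne^{-N}\le\tfrac12.$$
With probability at least $e^{-e}/8$, there is thus an index $y$ with $b_y(z_0)=r$ and $b_y(z_i)=0$ for $1\le i\le n$. Reversing $\epsilon_y$ changes neither $S_0$ nor the data, and moves $\Lambda(W_0)$ by $r^\gamma$. The error is therefore at least $r^\gamma/2$ with probability at least $e^{-e}/16$, and the same holds for some realization of $\Lambda$. Since $r=N^{-(a+1)/2}/10$, this proves (ii). □

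For a class $\mathcal D'$ of designs, let $\mathcal R_{n,M}(\mathcal D')$ be the infimum, over all estimators, of the maximal risk under $\mu\in\mathcal D'$, (H2) and (H3).

**Corollary 1.** *Let $0<\eta\le1/2$. Uniformly in $M\ge n\ge n_0$ and $\mu\in\mathcal D_\eta$,*
$$\mathcal R_{n,M}(\mathcal D)\asymp\mathcal R_{n,M}(\mathcal D_\eta)\asymp r_{n,M},\qquad\mathcal R_{n,M}(\{\mu\})\asymp(\log n)^{-(a+1)\gamma/2}.$$
*In particular,*
$$\frac{\mathcal R_{n,n}(\mathcal D_\eta)}{\sup_{\mu\in\mathcal D_\eta}\mathcal R_{n,n}(\{\mu\})}\asymp(\log n)^{\gamma/2}.$$

**Proof.** Only the upper bound for known $\mu$ is not contained in Theorems 1 and 2. Use (5) with $M$ replaced by $\lceil\exp(\log^2n)\rceil$, and with independent curves simulated from $\mu$ in Step 2. Then $\varepsilon\le\delta$. The proof of Theorem 1 applies, with Lemma 2 needed only for the indices in $I$. □

## 4. Applications

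### 4.1. Confidence Bounds

The results determine the length of confidence bounds for the hazard of a new subject. Coverage is taken over both the sample and $S_0$.

**Corollary 2.** *Let $0<\alpha<1$, $M\ge n\ge n_0$, and let $C$ be the constant of Theorem 1. Under (H1)–(H3), the interval*
$$\Big[\widehat\lambda^{S_0}(t)-\frac C\alpha r_{n,M},\ \widehat\lambda^{S_0}(t)+\frac C\alpha r_{n,M}\Big]$$
*contains $\lambda^{S_0}(t)$ with probability at least $1-\alpha$. Conversely, let $c$ be the constant of Theorem 2 and let $\alpha<c$. Every interval of nonrandom length with this coverage throughout the model has length at least $c\,r_{n,M}$.*

**Proof.** The first statement is Markov's inequality. For the second, apply Theorem 2 to the midpoint. The half-length must be at least $c\max(\varepsilon^\gamma,\delta^\gamma)\ge c\,r_{n,M}/2$. □

### 4.2. How Many Lifetimes Are Needed

Under (H1)–(H3), formula (1) gives three thresholds.

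1. Unlabelled curves improve the order of the risk exactly when $\log M/\log n\to\infty$.
2. They give the rate of a known design in $\mathcal D_\eta$ exactly when $\log M\gtrsim(\log n)^{1+1/a}$.
3. Observing $n$ lifetimes gives the same order as observing all $M$ exactly when $\log n\gtrsim(\log M)^{a/(a+1)}$. In particular, $n=M^{o(1)}$ lifetimes can suffice.

For Lipschitz images of the Brownian bridge ($a=2$) and Lipschitz hazards ($\gamma=1$), the rates are as follows.

| Available data | Minimax error |
|---|---|
| $n$ complete pairs | $(\log n)^{-1}$ |
| $n$ lifetimes and $\exp(\log^xn)$ curves, $1\le x\le3/2$ | $(\log n)^{-x}$ |
| $n$ lifetimes and at least $\exp(\log^{3/2}n)$ curves | $(\log n)^{-3/2}$ |

## 5. Conclusion and Some Perspectives

Under (H1)–(H3), the minimax error splits into a cost for learning the design and a cost for learning the hazard. The first is the larger one when every curve has a lifetime, and it can be reduced with curves alone. Small ball probabilities do not reveal this split, since it already occurs among almost isometric copies of one Gaussian law.

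The result has limits. The risk is averaged over the new curve, the lifetimes are uncensored, and the constants of the model are known. The estimator searches very large finite sets, so it identifies the attainable accuracy but is not a practical algorithm.

We leave open whether an efficient estimator attains (1), and whether other classes of designs in a Hilbert space give a gap larger than $(\log n)^{\gamma/2}$.

## Appendix A

**Proof of Lemma 1.** (i) The function $b$ is increasing, so
$$|\mathcal K_N|\le e^N\prod_j\big(1-e^{-b(j/N)}\big)^{-1}\le\exp\Big(N-N\int_0^\infty\log(1-e^{-b(x)})\,dx\Big)\le e^{CN}.$$
For a real Lipschitz function $\varphi$ of finitely many coordinates, with Hermite coefficients $\varphi_k$, we have $\mathbb E(\partial_j\varphi(W))^2=j^a\sum_kk_j\varphi_k^2$. Sum this identity over $j$, or, for fixed $j$, over the coordinates of $F$. We obtain
$$\sum_k\Big(\sum_jk_jj^a\Big)\varphi_k^2\le\mathrm{Lip}(\varphi)^2,\qquad j^a\sum_kk_j\|F_k\|^2\le\mathrm{Lip}(F)^2.\tag{A1}$$
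Both bounds extend to functions on $\ell^2$ by monotone convergence, because conditioning on finitely many coordinates does not increase Lipschitz constants. The second bound gives
$$\sum_{k\notin\mathcal K_N}\|F_k\|^2\le\frac1N\sum_jb(j/N)\sum_kk_j\|F_k\|^2\le\frac{\mathrm{Lip}(F)^2}N\sum_jb(j/N)j^{-a}.$$
The last sum equals $N^{1-a}+N^{-(a-1)/2}\sum_{j>N}j^{-(a+1)/2}\le CN^{1-a}$.

(ii) Given such a function $\varphi$, put
$$\varphi^*(w)=\inf_{w'}\{\varphi(w')+4AB\delta^{\gamma-1}\|w-w'\|\}.$$
This function takes values in $[0,B]$, is $4AB\delta^{\gamma-1}$-Lipschitz, and is uniformly within $4AB\delta^\gamma$ of $\varphi$.

Take $N=\lfloor c\log n\rfloor$ with $c$ so small that $|\mathcal K_N|\le n^{\kappa/4}$. If $k\notin\mathcal K_N$, then $\sum_jk_jj^a>N^{a+1}$. By (A1), the $L^2$ distance from $\varphi^*$ to its projection on the span of $(h_k)_{k\in\mathcal K_N}$ is at most $C\delta^{\gamma-1}N^{-(a+1)/2}\le C\delta^\gamma$.

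These projections lie in a Euclidean ball of radius $B$. That ball has a $\delta^\gamma$-net with at most $(3B/\delta^\gamma)^{n^{\kappa/4}}\le e^{\sqrt m}$ points.

(iii) Choose $J\le C\rho^{-2/(a-1)}$ with $\sum_{j>J}j^{-a}\le\rho^2/9$, and put $R=3\mathbb E\|W\|^2/\rho$. Let $\mathcal W_\rho$ be a $\rho/3$-net of the ball of radius $R$ in $\mathbb R^J$, containing $0$ and having at most $(1+6R/\rho)^J$ points. Then
$$\mathbb E\,\mathrm{dist}(W,\mathcal W_\rho)\le\frac\rho3+\frac\rho3+\mathbb E\|W\|\mathbf 1_{\{\|W\|>R\}}\le\rho,$$
and $\log|\mathcal W_\rho|\le CJ\log(1/\rho)\le C\rho^{-\beta}$. □

**Proof of Lemma 2.** Only the quasi-associated case needs a proof. List the pairs $(S_i,\min(T_i,t+1))$, $i\in I\cup I'$, in time order as $U_1,\dots,U_{m+m'}$. Step 1 uses the data only through these pairs. Put $(m_j,q_j)=(m,q)$ for $j\le m$ and $(m_j,q_j)=(m',q')$ for $j>m$. Let $\rho_j=m_j^{-2}$, which is nonincreasing in $j$.

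Fix $j$. Let $x_1,\dots,x_J$ enumerate the product of $F(\mathcal W_{\rho_j^2})$ and a grid of mesh $\rho_j/2$ in $[0,t+1]$. By Lemma 1(iii) and Markov's inequality,
$$\log(J+1)\le Cm_j^{4\beta},\qquad\mathbb P\big(\min_l\|U_j-x_l\|>\rho_j\big)\le2A\rho_j.$$
Define $v_0=0$ and
$$v_l(x)=\max_{l'\le l}\min\{1,(2-\|x-x_{l'}\|/\rho_j)_+\},\qquad\pi_{j,l}=v_l-v_{l-1},\qquad\pi_{j,0}=1-v_J.$$
The functions $\pi_{j,l}$ are nonnegative and $2/\rho_j$-Lipschitz, and they sum to 1. For $l\ge1$, $\pi_{j,l}$ vanishes outside the ball of radius $2\rho_j$ about $x_l$. Also $\mathbb E\pi_{j,0}(U_j)\le2A\rho_j$.

Given the data, draw independent marks $K_j$ with probabilities $\pi_{j,l}(U_j)$. By (4), for any $l_1,\dots,l_j$,
$$\Big|\mathrm{Cov}\Big(\prod_{i<j}\pi_{i,l_i}(U_i),\ \pi_{j,l_j}(U_j)\Big)\Big|\le4\rho_j^{-2}\chi_{q_j}.$$
Sum this over $l_1,\dots,l_j$ and telescope in $j$. Since $j\le2m_j$, the total variation distance between the law of $(K_j)$ and the product of its marginals is at most
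$$\sum_j\exp\big(Cm_j^{1+4\beta}\big)\,4\rho_j^{-2}Ae^{-q_j/A}\le Ce^{-c\sqrt n}.$$
Here we used $\kappa(1+4\beta)\le5/12<1/2$.

Take independent copies $U_j^*$, with marks $K_j^*$ drawn in the same way. Couple the two mark vectors maximally, and then draw each sample from its conditional law given its marks. If $K_j=K_j^*\ne0$, then $\|U_j-U_j^*\|\le4\rho_j$. Therefore
$$\mathbb E\min\Big\{1,\sum_j\|U_j-U_j^*\|\Big\}\le C\sum_j\rho_j+Ce^{-c\sqrt n}\le Cn^{-\kappa}.\tag{A2}$$

Draw $\Pi$ independently of both samples. Given $\Pi$, the laws of the outputs of Step 1 at $(s,v)$ and $(s^*,v^*)$ are at total variation distance at most
$$\sqrt D\,\delta^{-1}\|\Pi(s-s^*)\|+2\theta^{-1}|v-v^*|.$$
We have $\mathbb E\|\Pi(s-s^*)\|\le\|s-s^*\|$. By (A2) and the concavity of $\min(1,\cdot)$, a maximal coupling of the outputs fails with probability at most
$$C(\sqrt D\,\delta^{-1}+2\theta^{-1})n^{-\kappa}\le Cn^{-\kappa/2}.\qquad□$$

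**Proof of Lemma 3.** Let $\Omega_0$ be the event that
$$\tfrac12\|s-s'\|\le\|\Pi s-\Pi s'\|\le2\|s-s'\|\qquad\text{for all }s,s'\in F(\mathcal W_\delta).$$
The chi-square tail bound gives $\mathbb P(\Omega_0^c)\le2|\mathcal W_\delta|^2e^{-cD}\le C/n$. Let $W^\flat$ be a nearest point to $W$ in $\mathcal W_\delta$, and set
$$\Delta=\delta+\mathbb E_\Pi\|X-\Pi F(W^\flat)\|.$$
Then $\mathbb E\Delta\le(A+2)\delta$. We now work on $\Omega_0$.

(i) The map $\Pi s\mapsto f_l(s)$, for $s\in F(\mathcal W_\delta)$, is well defined and has Hölder constant at most $2B$. Extend it to $\varphi_l\in\mathcal F$. Then
$$|\varphi_l(X)-f_l(S)|\le2B\|X-\Pi F(W^\flat)\|^\gamma+B\big(A\|W-W^\flat\|\big)^\gamma,$$
and Jensen's inequality gives (i).

(ii) For $\varphi\in\mathcal F$, the map $w\mapsto\varphi(\Pi F(w))$ has Hölder constant at most $4AB$ on $\mathcal W_\delta$. Extend it to $\varphi^\circ:\ell^2\to[0,B]$ with the same constant. As in (i),
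$$\mathbb E_\Pi|\varphi(X)-\varphi^\circ(W)|\le C\Delta^\gamma.$$
Group the functions $\varphi$ according to the first ball of Lemma 1(ii) that contains $\varphi^\circ$. There are at most $e^{\sqrt m}$ groups, each of diameter at most $C\Delta^\gamma$ in $L^1(\nu)$. Choosing one member from each group proves (ii). □

In the next two proofs we use a consequence of Hoeffding's inequality. For $J$ averages, each of $m$ independent variables bounded by $K$, the largest deviation from the mean has expectation at most $CK\sqrt{\log(2J)/m}$.

**Proof of Lemma 4.** By Lemma 1(i), the integer $N$ defining $\mathcal K$ is at least $c\log M$. Hence
$$\mathbb E\Big\|X-\sum_{k\in\mathcal K}(\Pi F_k)h_k(W)\Big\|\le\delta+C\varepsilon.$$
The vector $v=(\Pi F_k)_{k\in\mathcal K}$ satisfies $\mathbb E\|v\|^2\le\mathbb E\|F(W)\|^2\le C$. Its distance to $\mathcal C$ is at most $\varepsilon$ if $\|v\|\le1/\varepsilon$, and at most $\|v\|\le\varepsilon\|v\|^2$ otherwise.

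Let $P^*\in\mathcal P$ correspond to a nearest point of $\mathcal C$, and couple it with $\nu$ through $W$. Orthonormality of the $h_k$ and Jensen's inequality give
$$\mathbb E\,d(P^*,\nu)\le C(\varepsilon+\delta)^\gamma.\tag{A3}$$

Let $\varsigma=\max_{\varphi\in\mathcal F_0}|\nu\varphi-\frac1{m'}\sum_{i\in I'}\varphi(X_i)|$. For $n\ge n_0$,
$$\log|\mathcal P|\le DM^{\kappa/4}\log(3/\varepsilon^2)\le\sqrt{m'},$$
so $\mathbb E\varsigma\le C(m')^{-1/4}\le C\delta^\gamma$. The criterion of Step 2 is at most $d(P^*,\nu)+\varsigma$ at $P^*$, and hence also at $\widehat P$. Using the function of $\mathcal F_0$ attached to this pair, we get
$$\tfrac12d(\widehat P,P^*)\le2\big(d(P^*,\nu)+\varsigma\big).$$
Thus $d(\widehat P,\nu)\le5d(P^*,\nu)+4\varsigma$, and (A3) gives the result. □

**Proof of Lemma 5.** Under the conditioning, $\mathcal G_{\widehat P}$ is fixed and the pairs $(X_i,Y_i^{(l)})$, $i\in I$, are independent and identically distributed. Let $\varsigma$ be the largest deviation from its mean among the averages in Step 3. There are at most $e^{3\sqrt m}$ of them, so $\mathbb E\varsigma\le C\theta^{-1}m^{-1/4}$.

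Let $\psi^*\in\mathcal G_{\widehat P}$ be nearest to $\varphi$ in $L^1(\nu)$. Since $\mathbb E_\Pi[Y^{(l)}\mid S,X]=f_l(S)$,
$$\Gamma_l(\widehat f_l)\le\Gamma_l(\psi^*)\le\mathbb E_\Pi|f_l(S)-\varphi(X)|+\nu|\varphi-\psi^*|+\varsigma.$$
Taking $\psi'=\widehat f_l$ and $\psi''=\psi^*$ in the two criteria gives
$$\nu|\widehat f_l-\psi^*|\le\Gamma_l(\widehat f_l)+\Gamma_l(\psi^*)+2\varsigma.$$
The triangle inequality completes the proof. □

## Appendix B

**Proof of Lemma 6.** Fix a smooth function $\psi$ supported in $[-1,1]$ with $\int\psi^2=1$, and put $c_1=\|\psi'\|_2$. Define unit vectors of $L^2(\mathbb R^N)$ by
$$\psi_z(x)=\ell^{-N/2}\prod_{j\le N}\psi\big((x_j-z_j)/\ell\big).$$
Let $\partial_v$ denote differentiation in $z$ along a unit vector $v$. Since $\int\psi\psi'=0$, the partial derivatives of $\psi_z$ are orthogonal. Hence
$$\|\partial_v\psi_z\|=c_1/\ell,$$
with no dependence on the dimension. Each second partial derivative has norm at most $C/\ell^2$, so $\|\partial_v\partial_{v'}\psi_z\|\le CN/\ell^2$.

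Let $\Xi_1,\dots,\Xi_{D'}$ be independent white noises on $\mathbb R^N$. Put $\Pi'\varphi=(D')^{-1/2}(\Xi_l(\varphi))_{l\le D'}$ and $\Psi(z)=\Pi'\psi_z$. This stationary field has a smooth covariance, and so has a smooth version. The independence statement holds because $\psi_z$ and $\psi_{z'}$ have disjoint supports when $\|z-z'\|_\infty>2\ell$.

Consider the set of unit vectors
$$\mathcal T=\{\psi_z:\|z\|\le N\}\cup\{(\ell/c_1)\partial_v\psi_z:\|z\|\le N,\ \|v\|=1\}.$$
By the derivative bounds, its covering number at radius $x\le1$ is at most $(N^C/x)^{2N}$. Dudley's entropy bound gives $\mathbb E\sup_{\mathcal T}|\Xi_1(\varphi)|\le C\sqrt{N\log N}$.

The matrix deviation inequality [23, Theorem 9.1.1] states, for any finite set $\mathcal T'$ of unit vectors, that
$$\mathbb E\sup_{\varphi\in\mathcal T'}\big|\|\Pi'\varphi\|-1\big|\le\frac C{\sqrt{D'}}\,\mathbb E\sup_{\varphi\in\mathcal T'}|\Xi_1(\varphi)|.$$
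It extends to $\mathcal T$ by continuity, and the right side is then $O((\log N)^{-1/2})$. With probability tending to 1, we therefore have $\|\Psi(z)\|\ge1/2$ and $\|\partial_v\Psi(z)\|\le2c_1/\ell$ for all $\|z\|\le N$ and all unit $v$. On this event $\Psi/\|\Psi\|$ is $(4c_1/\ell)$-Lipschitz on the ball. Take $C_1=\max(1,4c_1)$. □

**Proof of Lemma 7.** Clearly $F(0)=0$. The map $\Phi$ is $(C_1/\ell)$-Lipschitz on $\mathbb R^N$. The vector $\Theta(z,u)$ has norm 1 and is orthogonal to every $e_{2j}$ with $j\ne p$.

Take $w,w'$ with $|u'|\le|u|$, and write
$$F(w)-F(w')=\Big[\sum_{j\ne p}(w_j-w_j')e_{2j}+(u-u')\Theta(z,u)\Big]+u'\big(\Theta(z,u)-\Theta(z',u')\big).$$
The bracket has norm exactly $\|w-w'\|$. The last term vanishes if $u'=0$. Otherwise,
$$|u'|\,\|\Theta(z,u)-\Theta(z,u')\|\le\frac\eta2|u'|\log\frac{|u|}{|u'|}\le\frac\eta2|u-u'|.$$
Since $\cos\omega(|u'|)=0$ for $|u'|\ge\tau_1$, we also have
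$$|u'|\,\|\Theta(z,u')-\Theta(z',u')\|\le\tau_1\frac{C_1}\ell\|z-z'\|=\frac\eta2\|z-z'\|.$$
The last term thus has norm at most $\eta\|w-w'\|$, which proves (2).

For (3), the coordinate of $F(w)$ on $e_{2j}$ is at most $|w_j|$ in absolute value. The odd coordinates have indices below $2D'$ and total squared norm at most $\tau_1^2$. For $N$ large, $\tau_1^2\le N^{-a}\le(2D')^{1-a}$. Hence the left side of (3) is at most
$$\sum_{j>J/2}j^{-a}+\tau_1^2\mathbf 1_{\{J<2D'\}}\le\Big(\frac{2^{a-1}a}{a-1}+1\Big)J^{1-a}\le\frac{2^aa}{a-1}J^{1-a}.\qquad□$$

**Proof of Lemma 8.** Take a homogeneous Poisson process in $\mathbb R^N$ with one point on average in a ball of radius $\rho$. For each of its points $y$, put
$$b_y(z)=\min\Big\{r,\ (\rho-\|z-y\|)_+,\ \inf_{y'\ne y}(\|z-y'\|-\rho)_+\Big\}.$$
These functions are 1-Lipschitz. If $b_y(z)>0$, then $y$ is the only point of the process within distance $\rho$ of $z$. This gives the disjointness and the diameter bound.

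Suppose the ball of radius $\rho+r$ about $z$ contains exactly one point $y$, and that $\|z-y\|\le\rho-r$. Then $b_y(z)=r$. For $N\ge2$, this event has probability
$$(1-1/N)^N\exp\{-(1+1/N)^N\}\ge e^{-e}/4.\qquad□$$
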